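# A Sharp Exponential Lower Bound for Local Tests of Strong Detectability

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear time varying systems, the existence of an unknown input observer is known to be equivalent to detectability of an auxiliary system, provided that a uniform rank condition holds. This work determines how many time instants a necessary and sufficient replacement for that condition has to compare. It considers systems with $q$ unknown inputs, $p\ge q$ outputs and more than $p$ states, for which the rank condition holds at every instant and nearly fails only for a uniformly small fraction of time. If derivatives of the coefficients may be used, the answer is exactly $2^{p-q}$, and otherwise it is $2^{p-q+1}$. The lower bound rests on a system with trigonometric polynomial coefficients whose state converges to zero whenever its output does. Nevertheless, one smooth input makes the error of every observer with uniform linear growth unbounded.

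## 1. Introduction

Unknown input observers estimate the state of a plant regardless of the disturbances, faults or attacks acting on it. For time invariant systems, Hautus [1] showed that such an observer exists if and only if convergence of the output to zero forces convergence of the state to zero. He split this property, called strong\* detectability, into a minimum phase condition and the rank condition $\operatorname{rank}CD=\operatorname{rank}D$, where $C$ and $D$ are the output and input matrices. Recent extensions to functional observers are given in [2, 3].

Tranninger, Seeber, Rueda-Escobedo and Horn [4] carried this theory over to time varying systems. They assume that $C(t)D(t)$ has full column rank uniformly in time, and prove that an observer with bounded gains then exists if and only if an auxiliary system is detectable. Like the strong observability conditions of [5], their assumption is checked at one instant at a time. It is not necessary, however. It is therefore natural to look for a better pointwise condition, possibly involving derivatives of the coefficients, which makes the criterion exact.

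The present work shows that no such condition exists if $n>p>q$, where $n$, $p$ and $q$ are the numbers of states, outputs and unknown inputs. Suppose that $C(t)D(t)$ always has full column rank and is close to losing it only for a uniformly small fraction of time. Even in this class, an exact condition has to compare $2^{p-q}$ instants simultaneously, no matter how many derivatives it uses. A matching condition with $2^{p-q}$ instants and first derivatives is given as well. Each additional sensor thus doubles the required number of instants. Without the restriction on the fraction of time, no finite number suffices.

The closest mathematical results concern Lipschitz selections. Shvartsman proved that $2^{m+1}$ points decide whether a family of $m$-dimensional affine subspaces has a Lipschitz selection, and that this number is sharp for general data, see [6, 7, 8]. The consequence for linear equations is noted in [9]. The nested pairs of points used below follow the pattern of those sharpness examples, and the upper bound uses an infinitesimal version of the doubling argument in [7]. The lower bound needed here requires more. The data have to come from one system of constant rank on the whole time axis, and the test may inspect its germs at arbitrary instants. A related impossibility result for pointwise criteria, concerning smooth solutions of linear inequalities, appears in [10].

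Section 2 formalizes the question and Section 3 collects known results. The lower bound and the matching criterion are proven in Section 4. Section 5 writes out the example with three states, and Section 6 discusses the scope of the results.

*Notation:* $M^\dagger$ is the Moore–Penrose inverse, $\|\cdot\|$ is the Euclidean or induced norm, and $e_i$ is a standard basis vector. The length of a binary word $\tau$ is $|\tau|$, and $\tau0$, $\tau1$ are its two extensions. The relation $f\lesssim g$ means $f\le Kg$ with $K$ depending only on the system dimensions. Time arguments are often omitted.

## 2. Problem Statement

The systems under study have the form
$$\dot x=A(t)x+D(t)w,\qquad y=C(t)x,\qquad t\in\mathbb J=[0,\infty),\tag{1}$$
with $x\in\mathbb R^n$, $y\in\mathbb R^p$ and a locally integrable unknown input $w\in\mathbb R^q$, where $p\ge q\ge1$. Put
$$m=p-q,\quad \Gamma=CD,\quad \Pi=\Gamma\Gamma^\dagger,\quad \Delta=\det(\Gamma^{\mathsf T}\Gamma),\quad C_1=CA+\dot C.$$
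The assumptions of [4] are:

- **(A1)** $A$ and $D$ are differentiable, and $A,\dot A,D,\dot D$ are bounded.
- **(A2)** $C$ is twice differentiable, and $C,\dot C,\ddot C$ are bounded.
- **(A3)** $\Gamma^{\mathsf T}\Gamma\succeq\gamma I_q$ on $\mathbb J$ for some $\gamma>0$.

Under these assumptions, [4, Theorem 1] states that (1) is uniformly strong\* detectable (see Section 3) if and only if the pair
$$\tilde A=A-D\Gamma^\dagger C_1,\qquad \tilde C=\begin{bmatrix}C\\ (I-\Pi)C_1\end{bmatrix}\tag{2}$$
is detectable. Here, (A3) is relaxed to:

- **(B1)** $\operatorname{rank}\Gamma(t)=q$ for every $t\in\mathbb J$.
- **(B2)** $\sup_{T\in\mathbb J}\operatorname{meas}\{t\in[T,T+1]:\Delta(t)\le\delta\}\to0$ as $\delta\to0$.

For fixed dimensions, $\mathcal K$ denotes the class of systems satisfying (A1), (A2), (B1) and (B2).

**Remark 1.** Assumption (B2) holds whenever $\Delta$ is a nonzero trigonometric polynomial, with arbitrary real frequencies. Translation changes only the phases of its coefficients, so every sequence of translates has a subsequence converging uniformly to a nonzero trigonometric polynomial. If (B2) failed, one such limit would vanish on a set of positive measure, which is impossible.

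The admissible replacements for (A3) are defined as follows.

**Definition 1 (test).** For $k\ge1$, a *$k$-instant test* assigns a value $\Psi(\Sigma;t_1,\dots,t_k)\in[0,\infty]$ to each system $\Sigma$ and each tuple in $\mathbb J^k$. Two systems receive the same value if their coefficients agree in a neighborhood of every $t_i$. The test is *derivative free* if agreement at the $t_i$ suffices. A system *passes* if $\Psi(\Sigma;\cdot)$ is bounded.

A test is *exact* on a class if each system of the class is uniformly strong\* detectable precisely when it passes and (2) is detectable.

No continuity or computability of $\Psi$ is required. Assumption (A3) is a one-instant test. So is every rank condition, and every uniform inequality, on the coefficients and any number of their derivatives at a single time. The goal is to find the smallest $k$ for which an exact test exists.

## 3. Preliminaries – Strong Observers and Lipschitz Selections

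A linear system is *uniformly exponentially stable* (UES) if, for some $M,\mu>0$, all its solutions obey
$$\|e(t)\|\le Me^{-\mu(t-t_0)}\|e(t_0)\|,\qquad t\ge t_0\ge0.\tag{3}$$
A pair $(A,C)$ is *detectable* if $\dot e=(A-LC)e$ is UES for some bounded $L(t)$.

**Definition 2 (uniform strong\* detectability [4]).** System (1) is *uniformly strong\* detectable* if it has a *strong observer*
$$\dot z=Nz+Ry,\qquad \hat x=z+Sy.\tag{4}$$
This means that $N,R,S$ are bounded, $S$ is Lipschitz, and $e=x-\hat x$ satisfies (3) for all inputs and initial states.

The next result is [4, Lemma 3], whose proof does not use (A3).

**Lemma 1 (observer relations).** With $N,R,S$ bounded and $S$ Lipschitz, (4) is a strong observer if and only if

- (r1) $\dot e=Ne$ is UES,
- (r2) $N=A-L_1C-SC_1$ almost everywhere, where $L_1=R-NS+\dot S$,
- (r3) $S\Gamma=D$.

**Lemma 2 (Riccati equation, [11, Lemma 3.4], [4, Lemma 1]).** If $(A,C)$ is bounded, continuous and detectable, then $\dot P=AP+PA^{\mathsf T}-PC^{\mathsf T}CP+I$ has a bounded solution $P\succeq0$ for which $\dot e=(A-PC^{\mathsf T}C)e$ is UES.

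A *selection* of a set valued map $G$ is a function $f$ with $f(\xi)\in G(\xi)$ for all $\xi$.

**Lemma 3 (finiteness principle, [8, Theorem 1.2]).** Let $G$ map a metric space to nonempty compact convex subsets of $\mathbb R^p$ of dimension at most $\nu$. Suppose that every restriction of $G$ to at most $2^{\nu+1}$ points has a $\lambda$-Lipschitz selection. Then $G$ has a $K_\nu\lambda$-Lipschitz selection, where $K_\nu\ge1$ depends only on $\nu$.

The reference treats $\nu\ge1$. The case $\nu=0$ is trivial.

## 4. Main Results – The Number of Time Instants

The lower bound comes from a system without a strong observer which, near each instant, coincides with all but at most one of $2^m$ systems that have one. To cover nonlinear and discontinuous designs, an *estimator of linear growth* is any system of finite order with an absolutely continuous state $z$ and an estimate $\hat x$ such that, for some constant $\kappa$,
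$$\|\dot z\|\le\kappa(1+\|z\|+\|y\|)\ \text{ a.e.},\qquad \|\hat x\|\le\kappa(1+\|z\|+\|y\|).\tag{5}$$

**Theorem 1.** Let $n>p\ge q\ge1$. There are systems $\Sigma$ and $\Sigma_\sigma$, $\sigma\in\{0,1\}^m$, in $\mathcal K$ with $A=-I_n$, $C=[I_p\ \ 0]$ and smooth input matrices, for which the following holds.

- **(a)** The input matrix $D$ of $\Sigma$ is a polynomial in $\sin t$ and $\cos(\sqrt2t)$. The matrix $D\Gamma^\dagger$ is bounded, the pair (2) is detectable, and $y(t)\to0$ implies $x(t)\to0$ for every input.
- **(b)** Each $\Sigma_\sigma$ is uniformly strong\* detectable and coincides with $\Sigma$ outside a closed set $E_\sigma\subset\mathbb J$. These sets are pairwise disjoint.
- **(c)** $\Sigma$ is not uniformly strong\* detectable. Moreover, there is one smooth input such that, with $x(0)=0$, the error of every estimator of linear growth is unbounded.

For the matching criterion, let $\Psi_k(t_1,\dots,t_k)$ be the infimum of all $\lambda$ for which there are $n\times p$ matrices $S_i,S_i'$ satisfying, for all $i,j\le k$,
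$$\begin{gathered}S_i\Gamma(t_i)=D(t_i),\qquad S_i'\Gamma(t_i)+S_i\dot\Gamma(t_i)=\dot D(t_i),\\ \|S_i\|\le\lambda,\qquad\|S_i'\|\le\lambda,\qquad\|S_i-S_j\|\le\lambda|t_i-t_j|.\end{gathered}\tag{6}$$
For each tuple, this is a semidefinite program. Put $\lambda_k=\sup_{\mathbb J^k}\Psi_k$.

**Theorem 2.** For a system in $\mathcal K$, items (i) and (ii) are equivalent.

- **(i)** The system is uniformly strong\* detectable.
- **(ii)** $\lambda_{2^m}<\infty$ and the pair (2) is detectable.

**Corollary 1.** For $n>p\ge q\ge1$, an exact $k$-instant test on $\mathcal K$ exists if and only if $k\ge2^{p-q}$.

*Proof.* Theorem 2 provides an exact test with $2^m$ instants, and further instants can be ignored. Suppose that $\Psi$ is exact with $k<2^m$. Every $\Sigma_\sigma$ passes, so these finitely many systems have a common bound on $\Psi$. Any $k$ instants avoid one of the closed sets $E_\sigma$, and hence the same bound holds for $\Sigma$. By (a) and exactness, $\Sigma$ is uniformly strong\* detectable, contrary to (c). ∎

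Theorem 1 is proven in Sections 4.1–4.3 and Theorem 2 in Sections 4.4–4.5.

### 4.1. Construction and item (a)

It suffices to treat one input, $m+1$ outputs and $m+2$ states. For other dimensions, one appends $q-1$ measured states $\dot\xi_i=-\xi_i+w_i$ with their own inputs, and $n-p-1$ unmeasured states $\dot\xi=-\xi$. This preserves all assertions.

Let
$$u=\sin t,\qquad \varepsilon=\tfrac14\cos^2(\sqrt2t),\qquad a_j=\varepsilon^{2^j}.$$
Since $\sqrt2$ is irrational, $u$ and $\varepsilon$ have no common zero. For binary words with $0\le|\tau|\le m+1$, set
$$c_\tau=\sum_{i=1}^{|\tau|}\tau_ia_i,\qquad g_\tau=u-c_\tau.$$
Distinct words of length $j$ satisfy
$$|c_\tau-c_{\tau'}|\ge a_j.\tag{7}$$
This is clear if they differ only in position $j$. If they first differ in position $i<j$, the distance is at least $a_i-\sum_{l>i}a_l\ge a_i/2\ge a_j$.

For $|\tau|=j\le m$, define
$$\beta_\tau=\frac{a_j^5}{a_j^4+g_\tau^2},\qquad b_j=\sum_{|\tau|=j}\beta_\tau,\qquad Q=\prod_{|\tau|\le m}\bigl(a_{|\tau|}^4+g_\tau^2\bigr)>0.$$
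As a function of $u$, $\beta_\tau$ is a peak of height $a_j$ and width $a_j^2$, and
$$\beta_\tau=a_j\ \text{ at }u=c_{\tau0},\qquad \beta_\tau=a_j/2\ \text{ at }u=c_{\tau1}.\tag{8}$$
Moreover, $0\le b_j\le2^ja_j\le1$. The input matrix of $\Sigma$ is
$$D=Q\begin{bmatrix}d\\h\end{bmatrix},\qquad d=[d_0\ \cdots\ d_m]^{\mathsf T},\qquad d_j=\prod_{i=j+1}^mb_i,\qquad h=\prod_{i=0}^mb_i.\tag{9}$$

The factor $Q$ clears all denominators, so $D$ is a polynomial in $u$ and $\varepsilon$. Since $d_m=1$, the vector $\Gamma=Qd$ never vanishes, and $\|D\Gamma^\dagger\|\le\sqrt2$. By Remark 1, $\Sigma\in\mathcal K$. The pair (2) is detectable because $\tilde A-D\Gamma^\dagger C=-I$.

The function $\beta=a^5/(a^4+g^2)$ satisfies, for $a>0$,
$$|\partial_a\beta|\le5,\qquad|\partial_g\beta|\le\frac{2a}{\max\{a^2,|g|\}}.\tag{10}$$
In particular, $|\dot b_0|\lesssim|\sin t|^{-1/2}$, and this bound is periodic and locally integrable. Because $h=b_0d_0$, the variable $\zeta=x_n-b_0y_1$ obeys
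$$\dot\zeta=-\zeta-\dot b_0y_1$$
for every input. Hence $y\to0$ implies $\zeta\to0$ and $x\to0$. This proves (a).

By (r3), the last row $s=[s_0\ \cdots\ s_m]$ of the matrix $S$ in a strong observer has to solve $sd=h$. For any row $s$, the recursion
$$r_0=1,\qquad r_{j+1}=b_jr_j-s_j\tag{11}$$
gives $r_{m+1}=h-sd$. Both remaining items are based on this identity.

### 4.2. Item (b)

For the moment, all quantities are regarded as functions of independent variables $(u,\varepsilon)\in\mathbb R\times(0,1/4]$. A function $f$ is called *regular* if $|f|+\|\nabla f\|\lesssim1$. The gradients of $a_j$ and $g_\tau$ are bounded. For $|\tau|=j$, relation (10) therefore yields
$$\|\nabla\beta_\tau\|\lesssim1/a_j,\qquad \min\{1,|g_\tau|/a_j\}\,\|\nabla\beta_\tau\|\lesssim1.$$
With $\beta_\tau\le a_j$, the product rule gives the implication
$$|f|\lesssim\min\{1,|g_\tau|/a_j\}\ \text{ and }\ \|\nabla f\|\lesssim1/a_j\quad\Longrightarrow\quad\beta_\tau f\text{ is regular}.\tag{12}$$

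Choose a smooth $\chi:\mathbb R\to[0,1]$ which equals one on $[-\frac14,\frac14]$ and vanishes outside $(-\frac13,\frac13)$. Fix $\sigma\in\{0,1\}^m$, let $\pi_j$ be its prefix of length $j$, and put $\chi_j=\chi(g_{\pi_j}/a_j)$. Then $\|\nabla\chi_j\|\lesssim1/a_j$.

Let $\theta_j=(1+\sigma_{j+1})/2$ for $j<m$, and $\theta_m=0$. Starting from $r_0=1$, define for $j=0,\dots,m$
$$\rho_j(\varepsilon)=r_j(c_{\pi_j},\varepsilon),\qquad r_{j+1}=\rho_j\chi_j\,(\beta_{\pi_j}-\theta_ja_j),\qquad s_j^\sigma=b_jr_j-r_{j+1}.$$

Let $j<m$. At the two points $c_{\pi_j0}$ and $c_{\pi_j1}$, one has $\chi_j=1$. By (8), $r_{j+1}$ equals $\pm\rho_ja_j/2$ at $c_{\pi_{j+1}}$ and vanishes at the other of these two points. At all remaining points $c_\tau$ with $|\tau|=j+1$, relation (7) gives $|g_{\pi_j}|\ge a_j-a_j^2>a_j/3$, so $r_{j+1}$ vanishes there too.

By induction, $\rho_j$ is a monomial in $\varepsilon$ with $|\rho_j|\le1$, and for all $j\le m$
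$$r_j(c_\tau,\varepsilon)=0\quad(|\tau|=j,\ \tau\ne\pi_j),\qquad |r_j|\le1,\qquad\|\nabla r_j\|\lesssim1/a_j.$$
Consequently,
$$s_j^\sigma=\sum_{|\tau|=j}\beta_\tau\bigl(r_j-r_j(c_\tau,\varepsilon)\bigr)+\rho_j\beta_{\pi_j}(1-\chi_j)+\theta_j\rho_ja_j\chi_j.$$
The mean value theorem in $u$ shows that (12) applies to each term of the sum. It also applies to the second term, and the third term is regular by the bound on $\nabla\chi_j$. Thus $s^\sigma$ is regular. By (11),
$$h-s^\sigma d=\rho_m\chi_m\beta_\sigma,\qquad |h-s^\sigma d|\le a_m.\tag{13}$$

Now substitute $u(t)$ and $\varepsilon(t)$. Near a zero of $\varepsilon$, all $\chi_j$ vanish because $u\ne0$. Hence $s^\sigma(t)$ extends smoothly to $\mathbb J$, and it is bounded with bounded derivative. The residual (13) vanishes outside the closed set
$$E_\sigma=\{t:|g_\sigma(t)|\le a_m(t)/3\}.$$
These sets contain no zero of $\varepsilon$, so they are pairwise disjoint by (7).

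Let $\Sigma_\sigma$ have the input matrix $S_\sigma\Gamma$ with $S_\sigma=\begin{bmatrix}I\\ s^\sigma\end{bmatrix}$. This system has the same $\Gamma$ as $\Sigma$, belongs to $\mathcal K$, and equals $\Sigma$ outside $E_\sigma$. The observer
$$\dot z=-z-\dot S_\sigma y,\qquad\hat x=z+S_\sigma y\tag{14}$$
yields $\dot e=-e$, which proves (b).

### 4.3. Item (c)

**Lemma 4 (gain bound).** Let $T\in2\pi\mathbb N$ with $\varepsilon(T)$ sufficiently small in terms of $m$. Suppose that $sd=h$ on $[T,T+1]$, and that the supremum norm and the Lipschitz constant of $s$ are at most $\lambda$, where $\lambda\ge1$. Then $1\lesssim\lambda\,\varepsilon(T)$.

*Proof.* Put $\alpha_j=a_j(T)>0$ and consider the interval $I'=[T,T+4\alpha_0^2]$. Since $|\dot\varepsilon|\le1/2$, the ratios $a_j/\alpha_j$ tend to one uniformly on $I'$ as $\alpha_0\to0$.

For small $\alpha_0$, one has $\dot g_\tau\ge1/2$ on $I'$ and $-2\alpha_0^2\le g_\tau(T)\le0$. Each $g_\tau$ therefore has a unique zero $t_\tau\in I'$. For $|\tau|=j\le m$, one has $t_{\tau0}=t_\tau$ and $g_{\tau1}(t_\tau)=-a_j(t_\tau)^2$. Hence
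$$|t_{\tau1}-t_\tau|\lesssim\alpha_j^2.$$
Write $[f]=f(t_\tau)-f(t_{\tau1})$. At these two instants, each term of $b_j$ other than $\beta_\tau$ is at most $2a_j^3$, by (7). Relation (8) then gives $[b_j]\ge\alpha_j/4$ for small $\alpha_0$.

Define $r_j$ by (11). Induction and (10) show that, on $I'$, $|r_j|\lesssim\lambda$ and $r_j$ has Lipschitz constant $\lesssim\lambda/\alpha_j$. It is now shown by downward induction that
$$|r_j(t_\tau)|\lesssim\lambda\alpha_j\qquad\text{whenever }|\tau|=j.\tag{15}$$
For $j=m+1$, this holds because $r_{m+1}=0$. For $j\le m$, recursion (11) gives
$$r_j(t_\tau)\,[b_j]=[r_{j+1}]+[s_j]-b_j(t_{\tau1})\,[r_j].$$
The first term on the right has modulus $\lesssim\lambda\alpha_j^2$, by (15) for $\tau0$ and $\tau1$. The other two obey the same bound, by the Lipschitz estimates and $b_j\lesssim\alpha_j$. Division by $[b_j]$ proves (15). Its case $j=0$ is the assertion. ∎

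By Kronecker's theorem, $\varepsilon$ takes arbitrarily small values on $2\pi\mathbb N$. There are thus $0<T_1<T_2<\cdots$ in this set such that $sd=h$ has no solution on $I_l=[T_l,T_l+1]$ with supremum norm and Lipschitz constant at most $2l$. In view of (r3), $\Sigma$ has no strong observer.

To construct the input, let $v$ range over smooth functions with support in the interior of $I_l$, and put $Y_v(t)=\int_{T_l}^td(t')v(t')\,dt'$. Suppose that all such $v$ satisfy
$$\Bigl|\int_{I_l}hv\Bigr|\le l\Bigl(\|Y_v(T_l+1)\|+\int_{I_l}\|Y_v\|\Bigr).$$
The Hahn–Banach theorem in $\mathbb R^p\oplus L^1(I_l;\mathbb R^p)$ then gives a constant row $\bar s$ and a measurable row $\eta(t)$, both bounded by $l$, with
$$\int_{I_l}hv=\bar s\,Y_v(T_l+1)+\int_{I_l}\eta Y_v\qquad\text{for all }v.$$
By Fubini's theorem, $s(t)=\bar s+\int_t^{T_l+1}\eta$ solves $sd=h$. This contradicts the choice of $T_l$. Hence there is a $v_l$ with
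$$\int_{I_l}hv_l=1,\qquad\|Y_{v_l}(T_l+1)\|+\int_{I_l}\|Y_{v_l}\|<1/l.\tag{16}$$

Let $x(0)=0$, let $w=0$ outside the intervals $I_l$, and set recursively
$$w=\Lambda_le^{T_l+1-t}v_l/Q\ \text{ on }I_l,\qquad\Lambda_l=M_le^{lT_l},\qquad M_l=1+\max_{[0,T_l]}\|x\|.$$
This input is smooth. On $I_l$, the state is
$$x(t)=e^{T_l-t}x(T_l)+\Lambda_le^{T_l+1-t}\int_{T_l}^t\begin{bmatrix}d\\h\end{bmatrix}v_l.$$
By (16), $x_n(T_l+1)/\Lambda_l\to1$, while $\|y(T_l+1)\|$ and $\int_{I_l}\|y\|$ are $o(\Lambda_l)$.

For any estimator (5), Gronwall's inequality gives
$$\|z(T_l)\|\le e^{\kappa T_l}(\|z(0)\|+M_l)=o(\Lambda_l).$$
A second application, on $I_l$, gives $z(T_l+1)=o(\Lambda_l)$ and hence $\hat x(T_l+1)=o(\Lambda_l)$. The error is therefore unbounded, which completes the proof of Theorem 1. ∎

### 4.4. Item (i) implies item (ii)

Let $\lambda^*\in[0,\infty]$ be the infimum of $\max\{\sup\|S\|,\operatorname{Lip}S\}$ over all solutions of $S\Gamma=D$ on $\mathbb J$. Given a bounded Lipschitz solution, take $S_i=S(t_i)$ and let $S_i'$ be a limit point of the difference quotients of $S$ at $t_i$. These matrices satisfy (6), so $\lambda_k\le\lambda^*$ for all $k$. Under (i), this bound is finite by (r3).

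As in [4], (r3) also gives $S=D\Gamma^\dagger+S(I-\Pi)$. Relation (r2) then reads $N=\tilde A-[L_1\ \ S]\tilde C$, and (r1) shows that (2) is detectable.

### 4.5. Item (ii) implies item (i)

The first step shows that derivative data save one dimension in Lemma 3.

**Lemma 5 (decoupling).** Under (A1), (A2) and (B1), one has $\lambda^*\lesssim\lambda_{2^m}$.

*Proof.* Assume $\lambda_{2^m}<\lambda<\infty$ and fix a row $f(t)$ of $D(t)$. The rows $s$ with $s\Gamma(t)=f(t)$ form an affine space $F_t$ of dimension $m$. Put
$$v_t(s)=(\dot f-s\dot\Gamma)\Gamma^\dagger.$$
Let $\ell_{t,j}$, $j=1,\dots,2p$, be the entries of $[s\ \ v_t(s)]$, regarded as affine functions on $F_t$. Let $\omega_{t,j}$ be the norms of their gradients along $F_t$.

The rows $s_i,s_i'$ supplied by (6) satisfy $v_{t_i}(s_i)=s_i'\Pi(t_i)$, and thus $|\ell_{t_i,j}(s_i)|\le\lambda$. In particular, $|\ell_{t,j}|\le\lambda$ on all of $F_t$ if $\omega_{t,j}=0$.

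Let $\mathcal M$ be the set of pairs $(t,j)$ with $\omega_{t,j}>0$. Attach each such pair to the point $t$ of $\mathbb J$ by an edge of length $1/\omega_{t,j}$, and equip $\mathbb J\cup\mathcal M$ with the path metric. For $(t,j)\in\mathcal M$, the zero set $H_{t,j}\subset F_t$ of $\ell_{t,j}$ has dimension $m-1$, and
$$\operatorname{dist}(s,H_{t,j})=|\ell_{t,j}(s)|/\omega_{t,j}\qquad\text{for }s\in F_t.$$
Define $G(t,j)=\{s\in H_{t,j}:\|s\|\le\lambda+\lambda/\omega_{t,j}\}$.

Given at most $2^m$ elements $(t_i,j_i)$ of $\mathcal M$, project the rows $s_i$ from (6) onto $H_{t_i,j_i}$. Each row moves by at most $\lambda/\omega_{t_i,j_i}$. The result is a $\lambda$-Lipschitz selection of $G$ on these elements. In particular, the sets $G(t,j)$ are nonempty.

Lemma 3 with $\nu=m-1$ gives a Lipschitz selection on $\mathcal M$. Extend it to $\mathbb J$ entry by entry with McShane's theorem [12]. This produces a $K$-Lipschitz row $\hat s(t)$, with $\lambda\le K\lesssim\lambda$, such that
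$$\operatorname{dist}(\hat s(t),H_{t,j})\le K/\omega_{t,j}\qquad\text{for }(t,j)\in\mathcal M.$$
If $m=0$, then $\mathcal M$ is empty, and one takes $\hat s=0$ and $K=\lambda$.

The row $s=\hat s+(f-\hat s\Gamma)\Gamma^\dagger$ is the orthogonal projection of $\hat s$ onto $F_t$. Pythagoras' theorem gives
$$\omega_{t,j}^2\|s-\hat s\|^2+\ell_{t,j}(s)^2\le K^2,\tag{17}$$
and this also holds if $\omega_{t,j}=0$. Hence $\|s\|$ and $\|v_t(s)\|$ are at most $\sqrt pK$.

By (B1), $\Gamma^\dagger$ and $s$ are locally Lipschitz. With $\Omega=(I-\Pi)\dot\Gamma\Gamma^\dagger$, the derivative of $\Gamma^\dagger$ is $-\Gamma^\dagger\dot\Gamma\Gamma^\dagger+\Gamma^\dagger\Omega^{\mathsf T}$. Therefore, almost everywhere,
$$\dot s=\dot{\hat s}(I-\Pi)+v_t(s)+(s-\hat s)\Omega^{\mathsf T}.$$
The $j$-th column of $\Omega$ has norm $\omega_{t,p+j}$, so (17) bounds the last term by $\sqrt pK$. Thus $\|\dot s\|\le3\sqrt pK$. Stacking the $n$ rows proves the lemma. ∎

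Under (ii), Lemma 5 provides a bounded Lipschitz $S_0$ with $S_0\Gamma=D$. Then $D\Gamma^\dagger=S_0\Pi$, so the pair (2) is bounded and continuous. Let $P$ be the corresponding solution from Lemma 2. It is Lipschitz, because the right-hand side of the Riccati equation is bounded. With
$$L_1=PC^{\mathsf T},\qquad X=(PC_1^{\mathsf T}-S_0)(I-\Pi),$$
the matrix
$$N_0=\tilde A-P\tilde C^{\mathsf T}\tilde C=A-L_1C-(S_0+X)C_1$$
defines a UES system, with constants $M$ and $\mu$.

The matrix $X$ is bounded but need not be Lipschitz. For $\delta>0$, put $\phi=\Delta/\max\{\Delta,\delta\}$ and
$$S=S_0+\phi X,\qquad N=A-L_1C-SC_1,\qquad R=L_1+NS-\dot S.\tag{18}$$
The identity $\Delta\Pi=\Gamma\operatorname{adj}(\Gamma^{\mathsf T}\Gamma)\Gamma^{\mathsf T}$ shows that $\phi(I-\Pi)$ is bounded and Lipschitz. Hence so is $S$, and $N,R$ are bounded. Relation (r2) holds by construction, and (r3) holds because $X\Gamma=0$.

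The difference $N-N_0=(1-\phi)XC_1$ is bounded independently of $\delta$ and vanishes where $\Delta\ge\delta$. By (B2), the integral of its norm over each unit interval is at most $\mu/(2M)$ if $\delta$ is small. Gronwall's inequality then bounds the transition matrix of $N$ by $Me^{\mu/2}e^{-\mu(t-t_0)/2}$. This is (r1), and Theorem 2 follows. ∎

### 4.6. Discussion and Extensions

Where $\Delta>\delta$, formulas (18) reduce to the Riccati design of [4]. The matrix $S_0$ takes over only where $\Gamma$ is close to losing rank.

Without derivatives, the required number of instants doubles.

**Corollary 2.** For $n>p\ge q\ge1$, an exact derivative free $k$-instant test on $\mathcal K$ exists if and only if $k\ge2^{p-q+1}$.

*Proof.* Take $k=2^{m+1}$ and delete the conditions involving $S_i'$ from (6). If this test is bounded strictly by $\lambda$, Lemma 3 applies directly to the sets $\{s\in F_t:\|s\|\le\lambda\}$ and provides $S_0$. The rest of the proof of Theorem 2 is unchanged.

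Conversely, let $\Psi$ be exact and derivative free with $k<2^{m+1}$. The system $\Sigma$ must fail, so there is a sequence of tuples along which $\Psi\to\infty$. The sets $U_\sigma=\{t:|g_\sigma|<a_m/2\}\supset E_\sigma$ are pairwise disjoint by (7). After passing to a subsequence, there is one $\sigma$ such that each tuple has at most one instant in $U_\sigma$.

Let $r=h-s^\sigma d$. There is a smooth bounded $\psi$ with bounded derivative which equals $r$ on infinitely many of the tuples, as the following three cases show.

- If infinitely many tuples avoid $E_\sigma$, take $\psi=0$. In the other cases, one may assume that the $l$-th tuple has an instant $t_l\in E_\sigma$.
- If $(t_l)$ is bounded, multiply $r$ by a compactly supported smooth function which equals one at all $t_l$.
- Otherwise, pass to a subsequence with $t_{l+1}>t_l+1$ and put
$$\psi(t)=\sum_lr(t_l)\,\chi\bigl(K(t-t_l)/a_m(t_l)\bigr).$$
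Since $\dot g_\sigma$ and $\dot a_m$ are bounded, a large fixed $K$ makes the supports disjoint and places them in $U_\sigma$. The derivative is bounded by (13).

Add $\psi$ to the last entry of $s^\sigma$. The resulting system lies in $\mathcal K$ and has a strong observer of the form (14). Because $d_m=1$, it agrees with $\Sigma$ on infinitely many of the tuples. It therefore fails the test, a contradiction. ∎

Assumption (B2) cannot simply be dropped from Corollary 1.

**Proposition 1.** Let $n>p>q\ge1$. On the class defined by (A1), (A2) and (B1), no $k$-instant test is exact, for any finite $k$.

*Proof.* After appending decoupled stable states, it suffices to treat $(n,p,q)=(3,2,1)$. Consider
$$A=e_1e_3^{\mathsf T},\qquad C=[I_2\ \ 0],\qquad D=\frac1{1+t^2}[\cos\vartheta\ \ \sin\vartheta\ \ 0]^{\mathsf T},$$
and put $B=e_3[1\ \ 0]$.

First let $\vartheta=t^2$. The matrix $\tilde A-[C^{\mathsf T}\ \ B]\tilde C$ is bounded and upper triangular with diagonal $(-1,-1,-\sin^2(t^2))$. Since the Fresnel integrals converge, it defines a UES system. Thus (2) is detectable. However, $x_3=1$ and $w=-2(1+t^2)\cos(t^2)$ give
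$$\dot y=-[\cos(2t^2)\ \ \sin(2t^2)]^{\mathsf T},$$
so that $y\to0$ for a suitable $y(0)$. A strong observer would give $\hat x\to0$ by (r1), although $x_3=1$. Hence none exists.

Now choose $k+1$ smooth periodic functions $\psi_i$ with disjoint supports, each equal to one on an interval. Let $\vartheta_i=(1-\psi_i)t^2+\psi_i\pi/2$. The corresponding systems satisfy (A1), (A2) and (B1). Choose nonzero smooth periodic functions $\phi_i\ge0$ supported where $\psi_i=1$. Then $S=C^{\mathsf T}+\phi_iB$ and $L_1=C^{\mathsf T}$ satisfy (r1)–(r3) with $N=-\operatorname{diag}(1,1,\phi_i)$.

Any $k$ instants avoid the support of some $\psi_i$, so the argument of Corollary 1 applies. ∎

**Remark 2.** The number $2^{p-q}$ also matters under (A3), where it governs the size of the gains. Section 4.4 and Lemma 5 give $\lambda_{2^m}\le\lambda^*\lesssim\lambda_{2^m}$, with no dependence on $\gamma$. For $m\ge1$, take $\varepsilon$ in (9) to be a small positive constant. The system is then periodic and satisfies (A1)–(A3). Section 4.2 and Lemma 4 apply unchanged and give $\lambda_{2^m-1}\lesssim1$, whereas $\lambda^*\gtrsim1/\varepsilon$.

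## 5. Example

The smallest case which rules out pointwise conditions has three states, two outputs and one unknown input. With $u=\sin t$ and $\varepsilon=\frac14\cos^2(\sqrt2t)$, put
$$Q_0=\varepsilon^4+u^2,\qquad Q_1=\varepsilon^8+u^2,\qquad Q_2=\varepsilon^8+(u-\varepsilon^2)^2.$$
The system defined by (9) is
$$\dot x=-x+\begin{bmatrix}\varepsilon^{10}Q_0(Q_1+Q_2)\\ Q_0Q_1Q_2\\ \varepsilon^{15}(Q_1+Q_2)\end{bmatrix}w,\qquad y=\begin{bmatrix}x_1\\x_2\end{bmatrix}.$$

The last row of (r3) reads $s_1=b_1(b_0-s_0)$. The function $b_1$ has two steep peaks, at $u=0$ and at $u=\varepsilon^2$. To keep $\dot s_1$ bounded, $s_0$ has to be close to $b_0$ at both of them, that is, close to $\varepsilon$ at the first and to $\varepsilon/2$ at the second.

Either requirement can be met with bounded gains, and the two choices give $\Sigma_0$ and $\Sigma_1$. Meeting both forces a slope of order $1/\varepsilon$. A pointwise condition sees only one peak at a time, whereas (6) with $k=2$ detects the conflict.

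## 6. Discussion and Outlook

On the class $\mathcal K$, the criterion of [4] becomes exact when its uniform rank assumption is replaced by a condition on $2^{p-q}$ instants. For $n>p$, no condition on fewer instants achieves this. The obstruction already occurs with constant $A$ and $C$ and two frequencies in $D$. A single frequency is not enough, since (B1) implies (A3) for periodic systems.

The comparison systems $\Sigma_\sigma$ are smooth but not analytic. Corollary 1 therefore does not address tests claimed only for analytic coefficients, where one germ determines the entire system. In addition, the matrix $S_0$ in (18) is constructed from the coefficients on all of $\mathbb J$, whereas the design in [4] runs forward in time. How the achievable gains depend on the available preview of the coefficients is left for future work.
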